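# A Traveling-Salesman Law for Asynchronous Hierarchical Federated Learning with Quadratic Losses and Linear Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated learning, aggregators often exchange models over a graph and combine whatever stale copies they have cached. We determine how the graph and the placement of the data limit the speed of such training. We consider strongly convex quadratic losses with condition number $\kappa$, and assume that no aggregator holds more than half of the data. The update rules are linear and time-invariant, use no timestamps, and must reach the exact optimum in the classical totally asynchronous model. Among such rules with polynomial state size and polynomial transient error growth, the optimal time per constant-factor error reduction is, up to polylogarithmic factors,
$$\Delta+\max_{1\le n\le\kappa}\sqrt{\kappa/n}\;\mathrm{Tour}(n).$$
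Here $\Delta$ is the largest distance between data-holding aggregators, and $\mathrm{Tour}(n)$ is the expected length of a shortest tour through the holders of about $n$ random training samples. The law holds on every connected graph and is attained with $O(\log^2\kappa)$ vectors per message. For $M$ equal clusters on a $k$-dimensional grid, dimension two is critical: asynchrony costs only logarithmic factors for $k\le2$, but a factor of about $\min\{M,\kappa\}^{1/2-1/k}$ for $k\ge3$.

**Index Terms**—Federated learning, Hierarchical aggregation, Total asynchrony, Acceleration, Network topology, Lower bound.

## 1 Introduction

Hierarchical federated learning groups workers into clusters, each served by an aggregator. Ma *et al.* [1] classify the communication among aggregators as centralized or decentralized, and as synchronous or asynchronous. They derive a convergence bound for each of the four patterns and choose the clusters by minimizing it. For the decentralized-asynchronous pattern (DecAsy), this approach leaves three issues open.

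- **Exactness:** The bound has a residual error that grows with data heterogeneity.
- **Acceleration:** Synchronous methods need only about $\sqrt\kappa$ global aggregations, but the momentum behind this rate is sensitive to stale information.
- **Topology:** The effect of the inter-cluster graph cannot be read off the bound, so [1] studies it by simulation. Without a lower bound, one also cannot tell a bad clustering from a loose analysis.

We resolve these issues for quadratic losses and time-invariant linear rules, up to polylogarithmic factors. The guiding idea is that a rule which tolerates every schedule cannot rely on cancellation between messages that travel along different routes. The network then behaves like a single random traveler. To accelerate, this traveler must tour about $n$ random samples about $\sqrt{\kappa/n}$ times, at every scale $n\le\kappa$.

Write $\Psi$ for the quantity in the abstract, defined precisely in Eq. (4). Assume throughout that no aggregator holds more than half of the data. Our contributions are the following.

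- We construct a linear rule, FedTour, on every connected graph. For arbitrarily heterogeneous quadratic losses, it converges to the exact optimum under every totally asynchronous schedule, with time constant $O(\Psi\log^{3/2}\kappa)$ (Theorem 1).
- We prove that every linear rule with polynomial state size and polynomial error growth under all schedules has time constant at least $\Psi$, up to polylogarithmic factors. The rule is this slow even when it happens to run synchronously (Theorem 2).
- We evaluate the law on stars and grids. On planar grids, the topology simulated in [1], FedTour has time constant $O(\sqrt{M\kappa}\log^{3/2}\kappa)$. In higher dimensions, there is a polynomial gap between these rules and synchronous methods (Corollaries 1 and 2).

The restriction on the rules matters. Aggregators that compare timestamps can emulate synchronous rounds, and our lower bound does not apply to them.

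## 2 Related Works

Totally asynchronous iterations go back to Chazan and Miranker [2]; see also [3]. A linear iteration with scalar components converges under all such schedules exactly when the entrywise absolute value of its matrix has spectral radius below one. Lemma 5 below is a quantitative block form of the necessity of this condition.

For sums of heterogeneous losses, DAve-RPG [4] converges exactly on a star with delay-independent parameters, at an unaccelerated rate. Wu *et al.* [5] handle general graphs, but converge to the biased fixed point of decentralized gradient descent. The totally asynchronous Nesterov method of [6] requires a diagonally dominant Hessian. DREAM [7] accelerates under a fixed, known delay. With synchronization, Scaman *et al.* [8] show that $\Delta\sqrt\kappa$ is the optimal time in terms of the diameter.

Table 1 compares these results. The earlier methods in it also cover non-quadratic losses, which ours does not. To our knowledge, no earlier work characterizes the best totally asynchronous rate on a given graph.

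**TABLE 1: Guarantees for heterogeneous strongly convex losses.**

| Method | Graph | Schedule | Exact | Time constant |
|---|---|---|---|---|
| DecAsy [1] | Any | Bounded staleness | No | Unaccelerated |
| DAve-RPG [4] | Star | Unbounded delays | Yes | $O(\kappa)$ |
| Prox-DGD [5] | Any | Unbounded delays | No | Unaccelerated |
| Scaman *et al.* [8] | Any | Synchronous | Yes | $O(\Delta\sqrt\kappa)$ |
| FedTour (quadratics) | Any | Unbounded delays | Yes | $O(\Psi\log^{3/2}\kappa)$ |

Our proofs borrow several ideas. Representing a linear solve by a random walk is due to von Neumann and Ulam [9]. The traveler's iteration combines Katyusha momentum [10], its loopless form [11], and nested variance reduction [12]. Its routes come from the sample-and-augment method for a priori tours [13]. The lower bound uses chain-shaped quadratics split among machines [14], with random owners as in [15], and the ball-growing decomposition of [16].

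Section 3 defines the model. Section 4 constructs and analyzes FedTour. Section 5 proves the lower bound, Section 6 evaluates specific topologies, and Section 7 concludes.

## 3 Asynchronous Inter-cluster Aggregation

We describe the learning problem (Section 3.1), the rules and schedules (Section 3.2), and the quantity that governs their speed (Section 3.3). Table 4.1 of notation is not needed beyond the symbols defined here; all unspecified constants are absolute.

### 3.1 Problem and Assumptions

The $M$ aggregators form a connected undirected graph $G$ with hop distance $\mathrm{dist}$. A clustering gives aggregator $j$ a data share $\beta_j\ge0$ and a cluster loss $F_j$, with $\sum_j\beta_j=1$. The goal is to minimize $\sum_j\beta_jF_j$.

We call $j$ a *data node* if $\beta_j>0$. Relays and parameter servers have share zero. Let $\beta_{\min}$ be the least positive share, and $\Delta$ the largest distance between two data nodes. For a set $U$ of nodes, write $\beta(U)=\sum_{j\in U}\beta_j$.

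**Assumption 1 (Quadratic losses):** *$F_j(w)=\frac12w^\top A_jw-b_j^\top w$ on $\mathbb R^d$, where $A_j$ is symmetric, $\mu I\preceq A_j\preceq I$, and $\kappa=1/\mu\ge2$.*

**Assumption 2 (No dominant cluster):** *$\beta_j\le1/2$ for every $j$.*

The smoothness constant is normalized to one. Nodes without data use $A_j=\mu I$ and $b_j=0$. No similarity between clusters is assumed. The optimum is
$$w^*=H^{-1}b,\qquad H=\sum_j\beta_jA_j,\qquad b=\sum_j\beta_jb_j.\tag{1}$$
A product $A_jv=\nabla F_j(v)-\nabla F_j(0)$ is obtained by intra-cluster aggregation.

### 3.2 Linear Rules and Executions

Aggregator $j$ has a state $s_j$ made of finitely many *registers*, each a vector in $\mathbb R^d$. One register in the network is the output. A *linear rule* updates
$$s_j\leftarrow\sum_{k\in\mathcal S_j}B_{jk}(A_j)s_k+c_j(A_j)b_j,\tag{2}$$
where $\mathcal S_j$ consists of $j$ and its neighbors.

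Here $B_{jk}(\cdot)$ and $c_j(\cdot)$ are arbitrary matrix- and vector-valued functions on $[\mu,1]$. They act spectrally: if $A=\sum_t tP_t$ with spectral projections $P_t$, then $B(A)=\sum_tB(t)\otimes P_t$. They may depend on $G$, $\beta$ and $\kappa$, but not on $d$ or the losses. This form allows any fixed number of local gradient steps, proximal steps, momentum and control variates.

An *execution* starts with finitely many arbitrary versions of each state. In each step, one aggregator reads one existing version of each state in $\mathcal S_j$ and creates a new version by Eq. (2). As in [2], [3], old versions may be read repeatedly and out of order.

Initial versions have *depth* zero. The depth of a new version is one more than the least depth that it read. In a synchronous execution, depth equals time. If all aggregators update in every slot with staleness at most $\tau_{\max}$, the depth at time $t$ is at least $t/(1+\tau_{\max})$.

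**Definition 1:** *Let $T>0$ and $C\ge1$. A linear rule is $(T,C)$-convergent if $\|c_j(\cdot)\|\le C$ and the following holds for every $d$ and all losses satisfying Assumption 1. There is a fixed point $s^*$ with output $w^*$ such that, in every execution, each version of depth $r$ satisfies*
$$\|s_j-s_j^*\|\le Ce^{-r/T}\epsilon_0,\tag{3}$$
*where $\epsilon_0$ is the largest error of an initial version.*

Thus $T$ is the time constant, and $C$ bounds the transient growth of the error.

### 3.3 The Tour Functional

For $n\ge1$, let the random set $S_n$ contain each node $j$ independently with probability $\pi_j=1-e^{-n\beta_j}$. Equivalently, draw a Poisson$(n)$ number of training samples and take their holders.

For a data node $o$, let $\mathrm{Tour}_o(n)$ be the expected length of a shortest closed walk through $S_n\cup\{o\}$. Define
$$\Psi=\Delta+\min_o\max_{1\le n\le\kappa}\sqrt{\kappa/n}\;\mathrm{Tour}_o(n).\tag{4}$$

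The function $\mathrm{Tour}_o$ is nondecreasing. For an integer $c\ge1$, the set $S_{cn}$ is distributed as a union of $c$ independent copies of $S_n$. Also, Assumption 2 gives $\mathrm{Tour}_o(1)\ge2(1-e^{-1/2})$. Hence
$$\mathrm{Tour}_o(cn)\le c\,\mathrm{Tour}_o(n),\qquad\Psi\ge\sqrt\kappa/2.\tag{5}$$

## 4 Convergence Analysis of FedTour

We build short random tours (Section 4.1) and an accelerated iteration for a traveler who follows them (Section 4.2). We then transpose this random process into a deterministic asynchronous rule (Section 4.3).

Fix a root $o$ attaining Eq. (4) and drop it from the notation. Put $K_j=A_j-\mu I$ and $K=H-\mu I$, and write $\|v\|_K^2=v^\top Kv$.

### 4.1 Sampling Tours

Let $\hat K_n=\sum_{j\in S_n}(\beta_j/\pi_j)K_j$. Since $K_j^2\preceq K_j$ and $\beta_j^2(1-\pi_j)/\pi_j\le\beta_j/n$, independence gives
$$\mathbb E\hat K_n=K,\qquad\mathbb E\|(\hat K_n-K)v\|^2\le\|v\|_K^2/n.\tag{6}$$
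Each weight $\beta_j/\pi_j$ is at most $\beta_j+1/n\le2$.

**Lemma 1:** *For each $n\ge1$, there is a subtree of $G$, rooted at $o$, that contains all data nodes and has only data nodes as leaves, with the following property. The depth-first tour of its part spanned by $S_n\cup\{o\}$ has a length $\Theta_n$ satisfying*
$$\mathbb Ee^{\theta\Theta_n}\le e^{8\theta\,\mathrm{Tour}(n)}\qquad\text{for }0\le\theta\le1/(2\Delta).$$

*Proof:* Draw an independent copy $S'$ of $S_n$. Take a tree connecting $S'\cup\{o\}$ whose number of edges $L'$ is at most the shortest tour length of this set. Attach all other nodes by a breadth-first forest, and repeatedly prune leaves without data. For a data node $j$, put $d_j=\mathrm{dist}(j,S'\cup\{o\})\le\Delta$.

The distance $d_j'=\mathrm{dist}(j,(S'\setminus\{j\})\cup\{o\})$ is at least $d_j$ and is independent of the event $j\in S'$. Therefore
$$\mathbb E\sum_j\pi_jd_j\le\mathbb E\sum_{j\in S'}d_j'\le\mathrm{Tour}(n),$$
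because $d_j'$ is at most the distance from $j$ to its successor on a shortest tour.

Fix $S'$ with $L'+\sum_j\pi_jd_j\le2\,\mathrm{Tour}(n)$. We have $\Theta_n\le2L'+2\sum_{j\in S_n}d_j$. Using $e^x-1\le2x$ on $[0,1]$, we obtain
$$\ln\mathbb Ee^{\theta\Theta_n}\le2\theta L'+4\theta\sum_j\pi_jd_j\le8\theta\,\mathrm{Tour}(n).\qquad\square$$

A traveler computes $\hat K_nv$ on this tour by adding the term of each sampled node on first arrival. Children are visited in a fixed order.

To generate the tour, the traveler needs to remember only its last directed edge. After a downward edge, all it knows about the unexamined nodes is that the subtree just entered contains a sampled node. After an upward edge, that subtree has already supplied a sampled node for all its ancestors, so the later nodes are unconditioned.

### 4.2 The Traveler's Iteration

Set
$$J=\lceil\tfrac12\log_2\kappa\rceil,\quad\lambda=\frac1{2(J+1)},\quad\gamma=\sqrt{\lambda\mu},\quad\alpha_\ell=2^{1-\ell}\lambda,\quad\alpha=\sum_{\ell=0}^J\alpha_\ell,$$
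and $n_\ell=2800\cdot4^\ell$. Since $J\ge1$ and $\sqrt\mu/2\le2^{-J}\le\sqrt\mu$, we have
$$\alpha_J\le\gamma\le2^{-J}\le\alpha,\qquad2\lambda\le\alpha\le2\alpha_0,\qquad\gamma^2\le\alpha\mu/2.\tag{7}$$

The traveler carries a vector $z$, anchors $x_0,\dots,x_J$, and estimates $g_\ell$ of $Kx_\ell$. Put $x_{J+1}=g_{J+1}=0$. Every sample in Algorithm 1 is fresh.

**Algorithm 1: One round of the traveler**

1. Set $y=(\sum_\ell\alpha_\ell x_\ell+\gamma z)/(\alpha+\gamma)$.
2. On a first tour, compute $g=g_0+\hat K_{n_0}(y-x_0)$.
3. Set $z^+=(z-\gamma g/\mu)/(1+\gamma)$ and $x^+=(\sum_\ell\alpha_\ell x_\ell+\gamma z^+)/(\alpha+\gamma)$.
4. Draw a level $\ell\in\{0,\dots,J\}$ with $\Pr(\ell\ge i)=2^{-i}$.
5. On a second tour, compute $g^+=g_{\ell+1}+\hat K_{n_\ell}(x^+-x_{\ell+1})$.
6. Set $z\leftarrow z^+$, and $(x_i,g_i)\leftarrow(x^+,g^+)$ for all $i\le\ell$.

We first analyze the *exact round*, in which $g=Ky$. Write $X=(z,x_0,\dots,x_J)$, and let $z^\circ,x^\circ,X^\circ$ be the results of the exact round. Define two quadratic forms in $X$:
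$$V=2\lambda\Big(1+\frac\gamma\alpha\Big)\sum_\ell\|x_\ell\|_H^2+(1+\gamma)\mu\|z\|^2,$$
$$R=\gamma V+\gamma\|x^\circ\|_H^2+\sum_\ell\alpha_\ell\big(\|x_\ell-y\|_K^2+\|x_\ell-x^\circ\|_H^2\big).$$

**Lemma 2:** *$V(X)-\mathbb EV(X^\circ)\ge R(X)/43$.*

*Proof:* Expanding $\|\cdot\|_K^2$ around $y$ gives
$$\begin{aligned}(\alpha+\gamma)\|x^\circ\|_K^2={}&\sum_\ell\alpha_\ell\big(\|x_\ell\|_K^2-\|x_\ell-y\|_K^2\big)+2\gamma\langle Ky,z^\circ\rangle\\&-\gamma\|y\|_K^2+(\alpha+\gamma)\|x^\circ-y\|_K^2.\end{aligned}$$
Step 3 gives
$$2\gamma\langle Ky,z^\circ\rangle=\mu\big(\|z\|^2-(1+2\gamma)\|z^\circ\|^2-\|z^\circ-z\|^2\big).$$
The variance identity for the average $x^\circ$ gives
$$(\alpha+\gamma)\|x^\circ\|^2\le\sum_\ell\alpha_\ell\big(\|x_\ell\|^2-\|x_\ell-x^\circ\|^2\big)+\gamma\|z^\circ\|^2.$$
Moreover, $x^\circ-y=\gamma(z^\circ-z)/(\alpha+\gamma)$, so Eq. (7) yields
$$\mu\|z^\circ-z\|^2\ge2(\alpha+\gamma)\|x^\circ-y\|_K^2.$$

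Anchor $\ell$ is replaced with probability $2^{-\ell}$. Combining the four relations therefore shows that $V(X)-\mathbb EV(X^\circ)$ is at least
$$\begin{aligned}\Gamma={}&\frac\gamma\alpha\sum_\ell\alpha_\ell\|x_\ell\|_H^2+\gamma\mu\|z\|^2\\&+\sum_\ell\alpha_\ell\big(\|x_\ell-y\|_K^2+\|x^\circ-y\|_K^2+\mu\|x_\ell-x^\circ\|^2\big).\end{aligned}$$

Now use $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, together with $\gamma\le\alpha$ and $2\lambda\gamma\le\alpha_\ell$. We obtain in turn
$$\sum_\ell\alpha_\ell\|x_\ell-x^\circ\|_H^2\le2\Gamma,\qquad\gamma\|x^\circ\|_H^2\le6\Gamma,\qquad2\lambda\gamma\sum_\ell\|x_\ell\|_H^2\le16\Gamma.$$
Hence $\gamma V\le34\Gamma$ and $R\le43\Gamma$. $\square$

A sampling error made at level $\ell$ persists for about $2^\ell$ rounds. The next lemma shows that about $4^\ell$ samples compensate for this.

**Lemma 3:** *Let $u^{(t)}$ be the vector $(z,x_0,\dots,x_J,g_0,\dots,g_J)$ after $t$ rounds. From any start,*
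$$\mathbb E\|u^{(t)}\|^2\le\kappa^{O(1)}e^{-\gamma t/2800}\|u^{(0)}\|^2.\tag{8}$$
*If initially $z=v$ and all other vectors vanish, then the points $y$ of successive rounds satisfy*
$$\varrho\sum_{t\ge0}\mathbb Ey^{(t)}=H^{-1}v,\qquad\varrho=\frac{\gamma}{\mu\,(1+\gamma^2/(\alpha+\gamma))}.\tag{9}$$

*Proof:* Use the coordinates $(X,\delta)$, where
$$\delta_\ell=(g_\ell-Kx_\ell)-(g_{\ell+1}-Kx_{\ell+1}).$$
Then $g=Ky+\sum_\ell\delta_\ell+\xi$, with $\xi=(\hat K_{n_0}-K)(y-x_0)$. A round of level $\ell$ sets $\delta_i=0$ for $i<\ell$, leaves $\delta_i$ unchanged for $i>\ell$, and replaces $\delta_\ell$ by $\xi_\ell'=(\hat K_{n_\ell}-K)(x^+-x_{\ell+1})$.

*Effect of one error.* An error $\zeta$ in $g$ changes $z^+$ by $\zeta'=-\gamma\zeta/(\mu(1+\gamma))$, and changes the replaced anchors by $\gamma\zeta'/(\alpha+\gamma)$. Averaged over the level, the value of $V$ on this perturbation is at most
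$$\Big((1+\gamma)\mu+\frac{\gamma^2}{\alpha+\gamma}\Big)\|\zeta'\|^2\le2\lambda\|\zeta\|^2.\tag{10}$$

*A Lyapunov function.* Consider the auxiliary process in which $\xi=\xi_\ell'=0$ in all rounds. Let $\Phi(X,\delta)$ be its expected sum, over all rounds, of
$$R'=R(X)+\lambda\sum_\ell2^\ell\|\delta_\ell\|^2.$$
By Lemma 2, the exact process started at $X$ has expected total $R$ at most $43V(X)$.

By linearity, the auxiliary trajectory is the exact one plus one perturbation for each round in which each initial $\delta_\ell$ is still present. It is present in round $t$ with probability $(1-2^{-\ell})^t$, and this event depends only on earlier levels. Minkowski's inequality, Eq. (10) and $\sum_t(1-2^{-\ell})^{t/2}\le2^{\ell+1}$ give
$$\Big(\mathbb E\sum_tR\Big)^{1/2}\le\sqrt{43}\,\Big(\sqrt{V(X)}+\sqrt{2\lambda}\sum_\ell2^{\ell+1}\|\delta_\ell\|\Big).$$
The second term of $R'$ has expected total $\lambda\sum_\ell4^\ell\|\delta_\ell\|^2$. Thus $\Phi$ is a quadratic form satisfying
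$$R'\le\Phi\le700\Big(V+\lambda\Big(\sum_\ell2^\ell\|\delta_\ell\|\Big)^2\Big)\le\frac{1400}\gamma R'.\tag{11}$$
The last step uses the Cauchy–Schwarz inequality and $2^J\le1/\gamma$.

*The true round.* It differs from the auxiliary round by the perturbation caused by $\xi$ and by the new entry $\xi_\ell'$. Given the level, this difference has mean zero. Hence Eqs. (6), (10) and (11) imply
$$\mathbb E\Phi^+\le\Phi-R'+\frac14\Big(\alpha_0\|y-x_0\|_K^2+\frac12\sum_\ell\alpha_\ell\,\mathbb E\|x^+-x_{\ell+1}\|_K^2\Big).\tag{12}$$

Put $\bar\delta=\sum_\ell\delta_\ell$. Then $\|x^+-x^\circ\|\le\|\bar\delta+\xi\|/2$ and $\|\bar\delta\|^2\le2\sum_\ell2^\ell\|\delta_\ell\|^2$. Also, $\alpha_\ell=2\alpha_{\ell+1}$ for $\ell<J$, and $\alpha_J\le\gamma$. The bracket in Eq. (12) is therefore at most
$$\alpha_0\|y-x_0\|_K^2+2\sum_\ell\alpha_\ell\|x^\circ-x_\ell\|_H^2+\gamma\|x^\circ\|_H^2+\lambda\big(\|\bar\delta\|^2+\mathbb E\|\xi\|^2\big)\le2R'.$$
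So $\mathbb E\Phi^+\le\Phi-R'/2\le(1-\gamma/2800)\Phi$. By Eq. (11), $\Phi$ is within a factor $\kappa^{O(1)}$ of $\|u\|^2$. This proves Eq. (8).

*The mean.* For the special start, $\mathbb E\delta_\ell=0$ in every round, so $\mathbb Eg=K\,\mathbb Ey$. Let bars denote sums of expectations over all rounds, which converge by Eq. (8).

Summing the anchor updates gives $\bar x_\ell=\bar x^+$. Step 3 then gives $\bar x^+=\bar z^+$. Since $\bar z=\bar z^+ +v$, Step 1 gives $\bar y=\bar z^+ +\gamma v/(\alpha+\gamma)$. Finally, summing the update of $z$ gives $\gamma\bar z^+ +(\gamma/\mu)K\bar y=v$. Eliminating $\bar z^+$ yields Eq. (9). $\square$

### 4.3 From the Traveler to an Asynchronous Rule

Let each edge traversal take one *tick*, and end each tour with one extra tick at the root. By Section 4.1, the traveler is a Markov chain on the following *modes*:

- two modes at the root, one before each tour, of which the first is called *start*;
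- for the first tour and for each of the $J+1$ possible second tours, one mode per directed edge of its tree, located at the head of that edge.

Including one accumulator, which is cleared when a tour begins, the traveler carries $2J+4$ vectors. From mode $a$, it moves to a random mode $a'$ and multiplies its load by a random matrix $W$. The joint law of $(W,a')$ depends only on $a$ and on the matrix $A_j$ at the location of $a$. Moreover, $W$ is affine in $A_j$. Let $u_i$ be the load after $i$ ticks, and put $Z=M\kappa/\beta_{\min}$.

**Lemma 4:** *Let $T=c_1(J+1)^{3/2}\Psi$, with $c_1$ a sufficiently large constant. From every mode and every load,*
$$\sum_{i\ge0}e^{i/T}\,\mathbb E\|u_i\|\le Z^{O(1)}\|u_0\|.$$

*Proof:* By Eqs. (4) and (5),
$$\mathrm{Tour}(n_\ell)=O(2^\ell\Psi/\sqrt\kappa)=O(\Psi).$$
Level $\ell$ has probability at most $2^{-\ell}$. Apply Lemma 1 with $\theta=2/T$. For large $c_1$, the duration $\Theta$ of a round satisfies
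$$\ln\mathbb Ee^{2\Theta/T}=O\Big(\frac{(J+1)\Psi}{T\sqrt\kappa}\Big)=O(\gamma/c_1)\le\frac\gamma{5600}.$$

Suppose first that the initial mode is *start*, and let $i_t$ be the tick at which round $t$ begins. Round durations are independent. The Cauchy–Schwarz inequality and Eq. (8) give
$$\mathbb E\big[e^{i_t/T}\|u^{(t)}\|\big]\le\kappa^{O(1)}e^{-\gamma t/11200}\|u_0\|.$$
A round lasts at most $4M$ ticks, and its duration is independent of the past. Within it, the load grows by at most a factor $(M\kappa)^{O(1)}$. Summing over rounds proves the claim.

Any other mode occurs at most once in a round, with probability at least $2^{-J}\beta_{\min}/2$. Starting there, the exponential moment of the remaining duration exceeds that of a whole round by at most the inverse of this probability. This costs another factor $Z^{O(1)}$. $\square$

FedTour stores a block $s_a$ of $2J+4$ registers at the location of each mode $a$. It also stores one register $h_j$ at each node of a shortest-path tree from $o$ to the data nodes. Let $Y$ be the linear map from the load to $y$ in Step 1.

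**Algorithm 2: FedTour update at aggregator $j$, using any cached versions**

1. Set $h_j\leftarrow\beta_jb_j+\sum_{k\text{ child of }j}h_k$.
2. For every mode $a$ located at $j$, set
$$s_a\leftarrow\mathbb E\big[W^\top s_{a'}\big]+\mathbf 1\{a=\textit{start}\}\,\varrho\,Y^\top h_o.\tag{13}$$

The output is the $z$-register of $s_{\textit{start}}$. The expectation in Eq. (13) is a fixed finite sum, so FedTour is deterministic and has the form of Eq. (2).

**Theorem 1:** *Under Assumptions 1 and 2, on every connected graph, FedTour is $(T,C)$-convergent with*
$$T=O(\Psi\log^{3/2}\kappa),\qquad C=(M\kappa/\beta_{\min})^{O(1)}.$$
*It uses $O(M\log^2\kappa)$ registers in total, and each update reads $O(\log^2\kappa)$ vectors from each neighbor.*

*Proof:* Each directed edge carries at most $J+2$ modes, and each tree has fewer than $M$ edges. This gives both counts.

The registers $h_j$ have a unique fixed point, with $h_o^*=b$. For a traveler started in mode $a$ with load $u$, let $a_i$ be its mode at tick $i$. Define $s_a^*$ by
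$$\langle u,s_a^*\rangle=\varrho\sum_{i\ge0}\mathbb E\big[\mathbf 1\{a_i=\textit{start}\}\langle Yu_i,b\rangle\big].$$
The series converges by Lemma 4. Conditioning on the first tick shows that $s^*$ is a fixed point. By Eq. (9) and the symmetry of $H$, its output is $H^{-1}b=w^*$.

Now fix an execution and a version of depth $r$. By induction along the tree, every version of $h_o$ has error at most $M\epsilon_0$. This error is zero at depth greater than $\Delta$.

Expand $\langle u,s_a-s_a^*\rangle$ by Eq. (13), following the versions that were actually read, until an initial version is reached. The result is an expectation over the traveler's path, stopped at some tick $\rho\ge r$. It consists of a terminal term of size at most $\epsilon_0\|u_\rho\|$, and of terms containing errors of $h_o$. The latter vanish at ticks $i<r-\Delta-1$. Hence
$$|\langle u,s_a-s_a^*\rangle|\le Z^{O(1)}\epsilon_0\sum_{i\ge\max\{0,\,r-\Delta-1\}}\mathbb E\|u_i\|\le Z^{O(1)}e^{-r/T}\epsilon_0\|u\|,$$
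by Lemma 4 and $T\ge\Delta$. Taking the supremum over unit $u$ and combining the blocks of an aggregator proves Eq. (3). $\square$

## 5 Lower Bound for Linear Rules

We first show that stability rules out cancellation between routes (Section 5.1). We deduce a bound for separated groups of aggregators (Section 5.2), and then extract such groups from long tours (Section 5.3).

Fix a $(T,C)$-convergent rule with $Q$ registers in total, and put
$$\Lambda=\ln(CQM\kappa/\beta_{\min}).$$
We may assume $T\le M^2\kappa$, since otherwise all bounds below are immediate.

### 5.1 No Cancellation between Routes

A *walk* of length $r$ is a sequence $\omega=(j_0,\dots,j_r)$ in which consecutive nodes are equal or adjacent. Its matrix is
$$B_\omega=B_{j_0j_1}(A_{j_0})\cdots B_{j_{r-1}j_r}(A_{j_{r-1}}).$$
We say that $\omega$ *meets* a set if one of $j_0,\dots,j_{r-1}$ lies in it.

**Lemma 5:** *For every instance of dimension $d$ and every $r$,*
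$$\sum_{|\omega|=r}\|B_\omega\|\le C(Qd)^2.$$

*Proof:* Fix a scalar coordinate $i$ of the state of node $j$, and a scalar coordinate $i'$ of the state of node $k$. Give node $k$ two initial versions, with errors $+1$ and $-1$ in coordinate $i'$. Give every other node an error-free version.

Consider the tree of all walks of length at most $r$ that start at $j$. Assign an initial version to each leaf. At a leaf $\omega$ ending in $k$, choose the version whose sign is that of $(B_\omega)_{ii'}$. Proceeding toward the root, create one version for each internal vertex from the versions of its children.

This is an execution. The error at its root has coordinate $i$ equal to $\sum_\omega|(B_\omega)_{ii'}|$, summed over the walks of length $r$ from $j$ to $k$. By Eq. (3), this is at most $C$. Sum over all pairs of coordinates. $\square$

### 5.2 Separated Groups

Write $\varphi(x)=\min\{x,\sqrt x\}$.

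**Lemma 6:** *We have $T=\Omega(\Delta/\Lambda)$. Moreover, let $U_1,\dots,U_m$ be $m\ge2$ sets of data nodes, pairwise at distance at least $\tau\ge1$, each of share at least $p$. Then*
$$T=\Omega\big(m\tau\,\varphi(p\kappa)/\Lambda^2\big).$$

*Proof:* Write the synchronous update as $s\leftarrow Bs+c$. By Eq. (3), $s^*=\sum_{r\ge0}B^rc$. If all $\|b_j\|\le1$, then each node's block of $B^rc$ has norm at most $C^2e^{-r/T}$.

*Diameter.* Some data node $k$ is at distance at least $\Delta/2$ from the output. Take $d=1$, all $A_j=\mu$, $b_k=1$, and all other $b_j=0$. The output of $B^rc$ vanishes for $r<\Delta/2$. Thus
$$\beta_{\min}\le w^*\le C^2(T+1)e^{-\Delta/(2T)},$$
which gives the first claim.

*Light groups.* Suppose that $p\kappa<2^{10}$, and let $q=\lceil2^{10}/(p\kappa)\rceil$. If $m<2q$, then $m\tau p\kappa=O(\Delta)$ and the first claim suffices. Otherwise, merge the groups $q$ at a time. This leaves at least two groups, and $\Omega(mp\kappa)$ of them, each of share at least $2^{10}/\kappa$. So it suffices to treat $p\kappa\ge2^{10}$.

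*Parameters.* Set
$$N=\lceil c_2\Lambda\rceil,\quad d=\lceil4N\sqrt{p\kappa}\rceil,\quad r_0=\frac{m\tau}{8N},\quad\sigma=\frac N{r_0},\quad t=\frac d{8\sigma},$$
and $C'=C(Qd)^2$. For a large constant $c_2$, each of $3C'(1+r_0)$, $2C^2(t+1)$ and $2C^2(T+1)$ is at most $e^{N/10}$.

*The instance.* Link $i$, for $1\le i<d$, is the vector $v_i=(e_i-e_{i+1})/\sqrt2$. A group $U$ *owns* a set $I$ of nonconsecutive links if
$$A_j=\mu I_d+\frac{(1-\mu)p}{\beta(U)}\sum_{i\in I}v_iv_i^\top\qquad(j\in U).$$
All other nodes have $A_j=\mu I_d$, and every data node has $b_j=e_1$. Assumption 1 holds.

When each link has one owner, $H=\mu I_d+(1-\mu)p\sum_iv_iv_i^\top$. Then $w_i^*$ is proportional to $\cosh(\nu(d+\frac12-i))$, where $\cosh\nu=1+\mu/((1-\mu)p)$. Since $w_1^*\ge1$ and $\nu\le2/\sqrt{p\kappa}$, we get
$$w_d^*\ge e^{-\nu d},\qquad\nu\le1/16,\qquad\nu d\le9N.\tag{14}$$

Let $f_r$ be coordinate $d$ of the output of $B^rc$. We will choose the owners so that
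$$|f_r|\le C^2e^{\sigma r-d/4}\qquad\text{for all }r.\tag{15}$$
The registers of $c$ are supported on coordinates 1 and 2. An update can extend the support from $\{1,\dots,i\}$ only to $\{1,\dots,i+1\}$, and only at the owner of link $i$. Therefore a walk contributes to $f_r$ only if, read backward, it meets the owners of links $2,\dots,d-1$ in order.

*Few groups.* If $m<8N$, let $U_1$ own the odd links and $U_2$ the even ones. Then $f_r=0$ for $r<\tau(d-3)$. For larger $r$ we have $\sigma r\ge d/4$, so Eq. (15) holds.

*Many groups.* If $m\ge8N$, choose $2N$ distinct groups at random and arrange them in $N$ ordered pairs. The first group of pair $a$ owns all links congruent to $a$ modulo $N$. Its *twin*, the second group, owns nothing. Call a walk *complete* if it meets all $N$ owners, and *short* if its length is below $r_0$.

A short walk meets at most $1+r_0/\tau\le m/(4N)$ groups. Given the owners, each twin is uniform among at least $m/2$ groups. So the walk avoids all twins with probability at least $1/2$.

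Next, condition on the pairs but not on the order within them. Consider the *doubled* instance, in which both groups of each pair own its links. A walk that avoids the twins has the same matrix in the doubled instance. Also, a given walk is complete and avoids the twins for at most one of the $2^N$ orders. Lemma 5, applied to the doubled instance, now gives
$$\mathbb E\sum_{\omega\text{ short, complete}}\|B_\omega\|\le2\cdot2^{-N}r_0C'.$$

Fix owners for which the sum is at most this bound. Applying Lemma 5 to the longer walks of the resulting instance, we obtain
$$\sum_{\omega\text{ complete}}e^{-\sigma|\omega|}\|B_\omega\|\le2^{1-N}r_0C'+C'(1+r_0)e^{-N}\le e^{-N/2}.$$
Every walk contributing to $f_r$ is a concatenation of $\lfloor(d-2)/N\rfloor\ge d/(2N)$ complete walks. Submultiplicativity of the norm gives Eq. (15).

*Conclusion.* By Eqs. (14) and (15),
$$\sum_{r\le t}|f_r|\le C^2(t+1)e^{-d/8}\le\tfrac12e^{-\nu d}.$$
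Since $w_d^*=\sum_rf_r$, it follows that
$$\tfrac12e^{-\nu d}\le\sum_{r>t}|f_r|\le C^2(T+1)e^{-t/T}.$$
Hence $t/T\le10N$, and so $T\ge m\tau\sqrt{p\kappa}/(160N^2)$. $\square$

### 5.3 From Tours to Separated Groups

**Theorem 2:** *Under Assumptions 1 and 2, on every connected graph, each $(T,C)$-convergent linear rule with $Q$ registers satisfies*
$$T=\Omega\Big(\frac{\Psi}{\Lambda^2\log^4M}\Big),\qquad\Lambda=\ln(CQM\kappa/\beta_{\min}).$$
*It suffices that Eq. (3) hold in synchronous executions, and that errors stay below $C\epsilon_0$ in all other executions.*

*Proof:* Lemmas 5 and 6 use only the weaker hypothesis, and so will we. Put $\chi=\lfloor\log_2M\rfloor+1$.

*Cells.* For each $i\ge0$, partition the data nodes into cells of diameter at most $D_i$, colored with $\chi$ colors, so that distinct cells of one color are at distance at least $2^i$. For $i=0$, use singletons and $D_0=0$.

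For $i\ge1$, we can take $D_i=2^{i+1}\chi$ by ball growing [16]. Among the available nodes, grow a ball in increments of $2^i$ until one more increment would at most double its cardinality. This takes at most $\log_2M$ increments. Make the ball a cell, postpone the extra layer to later colors, and repeat. Each color covers at least half of the remaining nodes, so $\chi$ colors suffice.

*Tour length.* Choose a data node $o$ that minimizes the radius of a ball around it with share at least $1/(4\chi)$. Call the set of data nodes in this ball $U_o$. Fix $n\in[1,\kappa]$. Let $N_i$ count the level-$i$ cells that contain a point of $S_n$ farther than $2D_i$ from $o$.

Join the points of $S_n\cup\{o\}$ that are at distance at most $r$. For $2D_i\le r<2D_{i+1}$, the resulting graph has at most $N_i+1$ components. The length of a minimum spanning tree is the integral over $r$ of the number of components minus one. Doubling this tree gives
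$$\mathrm{Tour}_o(n)\le16\chi\sum_{i=0}^{\chi}2^i\,\mathbb EN_i.\tag{16}$$
We claim that, for every $i$,
$$\sqrt{\kappa/n}\;2^i\,\mathbb EN_i=O(\chi^2\Lambda^2T).\tag{17}$$
Give a level-$i$ cell $U$ the weight $\min\{1,4\chi n\beta(U)\}$, and let $q$ be the largest total weight of one color. Then $\mathbb EN_i\le\chi q$.

*Case $q\ge4$.* Greedily merge the cells of that color into groups of weight in $[1,2)$, leaving weight below one. This produces $m\ge\max\{2,q/4\}$ groups, each of share at least $1/(4\chi n)$. Since $n\le\kappa$, Lemma 6 gives
$$\Lambda^2T=\Omega\big(q\,2^i\sqrt{\kappa/n}\,/\chi\big),$$
which proves Eq. (17).

*Case $q<4$.* Some cell has share above $1/(4\chi)$, since otherwise the total weight of all cells would be at least $4\chi$. Hence $U_o$ has radius at most $D_i$.

Let $U'$ be the set of data nodes farther than $2D_i$ from $o$, and put $p=\beta(U')$. We may assume $p>0$. Then $\mathbb EN_i\le4\chi\min\{1,np\}$, and so
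$$\sqrt{\kappa/n}\;\mathbb EN_i\le4\chi\,\varphi(p\kappa).$$
The sets $U_o$ and $U'$ are at distance at least $2^i$, and both have share at least $p/(4\chi)$. Lemma 6 gives $\Lambda^2T=\Omega(2^i\varphi(p\kappa)/\chi)$, which again proves Eq. (17).

Eqs. (16) and (17), together with $T=\Omega(\Delta/\Lambda)$, prove the theorem. $\square$

## 6 The Impact of Topology and Clustering

We now evaluate the law on grids and stars. Let $T^*$ be the best time constant among linear rules with $C,Q\le Z^{c}$, where $c$ is a fixed exponent large enough to include FedTour. The notation $\tilde\Theta$ hides powers of $\log Z$. Theorems 1 and 2 say that $T^*=\tilde\Theta(\Psi)$.

**Corollary 1:** *Under Assumptions 1 and 2, let $G$ be the $k$-dimensional grid with $M=h^k$ nodes, for fixed $k$. For every clustering,*
$$\Psi=O\big(h\sqrt\kappa\,\min\{M,\kappa\}^{\max\{0,\,1/2-1/k\}}\big).$$
*For equal shares, $T^*$ equals this expression up to polylogarithmic factors.*

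*Proof:* Any $q$ grid points lie on a closed walk of length $O(hq^{1-1/k})$: divide the grid into about $q$ boxes and visit them in snake order. Jensen's inequality gives $\mathrm{Tour}(n)=O(h\min\{n,M\}^{1-1/k})$, and the bound on $\Psi$ follows.

For the lower bound, divide each axis into $g$ nearly equal intervals and keep the first half of each, rounded up. This gives $g^k$ groups of share $\Omega(g^{-k})$, at distance $\Omega(h/g)$. Apply Lemma 6 with $g=2$ if $k\le2$, and with $g=\max\{2,\lfloor\min\{M,\kappa\}^{1/k}\rfloor\}$ otherwise. $\square$

**Corollary 2:** *Under Assumption 1, on a star with a data-free server and $M\ge2$ equal clusters, $T^*=\tilde\Theta(\sqrt{\kappa\min\{M,\kappa\}})$.*

*Proof:* Here $\mathrm{Tour}(n)=O(\min\{n,M\})$. For the lower bound, apply Lemma 6 to $\lfloor\min\{M,\kappa\}\rfloor$ nearly equal groups of leaves. $\square$

Table 2 compares these values with the synchronous time $\Delta\sqrt\kappa$, attained by accelerated gradient descent over a spanning tree [8]. On these graphs, the two-group case of Lemma 6 gives the same order up to logarithms, and that case uses only synchronous executions.

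**TABLE 2: Time constants for equal clusters and $\kappa\ge M$, up to polylogarithmic factors.**

| Topology | Synchronous | Totally asynchronous | Ratio |
|---|---|---|---|
| Path | $M\sqrt\kappa$ | $M\sqrt\kappa$ | $1$ |
| Planar grid | $\sqrt{M\kappa}$ | $\sqrt{M\kappa}$ | $1$ |
| Grid, $k\ge3$ | $M^{1/k}\sqrt\kappa$ | $\sqrt{M\kappa}$ | $M^{1/2-1/k}$ |
| Star | $\sqrt\kappa$ | $\sqrt{M\kappa}$ | $\sqrt M$ |

In this regime, a central server is no faster than a planar mesh for the rules that we study, although its diameter is far smaller.

**Remark 1:** A clustering enters $\Psi$ only through the shares $\beta$. Thus $\Psi$ is a clustering objective that is tight for worst-case quadratic losses. It favors placing the data so that random samples can be toured cheaply. It does not account for intra-cluster time, or for gains from making the cluster losses similar, both of which [1] considers.

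## 7 Conclusion

For quadratic losses with no dominant cluster, we have characterized the best speed of exact, totally asynchronous linear aggregation on every connected graph. The characterization is tight up to polylogarithmic factors among rules with polynomial state size and error growth. It is given by the lengths of tours through random data samples, and it makes dimension two critical for grids.

Two extensions remain open. Our upper bound uses linearity of the gradients and does not cover general convex losses. Our lower bound lets the schedule reread old versions, and does not cover channels that deliver only in order.
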